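# A short proof of the finite-sample validity of OASIS by pairwise averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OASIS test of Baharav, Tse and Salzman gives a contingency table an explicit p-value bound that holds at every sample size. Their proof rests on Hoeffding's inequality, whose sharp constant is usually obtained by estimating the second derivative of a cumulant generating function. We prove the same bound directly, with the same constant and for arbitrary row and column scores. The statistic is a contrast, meaning that its weights sum to zero. Replacing two weights by their average cannot decrease the ratio of the moment generating function to its proposed Gaussian bound. Repeated averaging sends every weight to zero, where this ratio is one. The only inequalities used are $\sqrt{xy}\le (x+y)/2$, $\cosh x\le e^{x^2/2}$, and Markov's inequality. The same generating function yields the asymptotic normality of the statistic in a few lines, including for sequences of tables on which the original Lyapunov estimate diverges.

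---

Count tables from sequencing experiments are often too sparse for the $\chi^2$ approximation to Pearson's statistic to be trusted. Baharav, Tse and Salzman (1), building on the genomic method of (2), addressed this with OASIS, a test based on a bilinear form in the residuals of the table. Their main theorem is a Gaussian tail bound for this form, valid for all column totals and all null distributions. A companion limit theorem shows that its exponent is correct up to a variance factor.

The proof in (1) splits the table into individual observations, centers each at the unknown null mean, bounds the range of each summand, and invokes Hoeffding's inequality (3). The main work is therefore done by Hoeffding's lemma, which bounds the moment generating function of one centered, bounded variable.

Hoeffding proved his lemma by reducing to a two-point distribution and estimating a second derivative. The shortest proof we know identifies the second derivative of the log moment generating function as a variance under a tilted measure, bounds that variance, and integrates twice (4, Lemma 2.2; 5, Lemma 1.8). The textbook symmetrization argument avoids this calculus, but loses a factor of 4 in the exponent (6, Example 2.4), and so does not give the OASIS bound.

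Recent work on contrasts uses the same ingredient. Lin, Frei and de la Peña (7) obtain a bound of this form for infinitely exchangeable sequences from the bounded differences inequality. Barber (8) and Lee and Kim (9) treat finitely exchangeable sequences by martingale arguments, with a slightly larger constant. Lee and Kim also simplify the weights by changing a few coordinates at a time, but finish with Hoeffding's lemma.

Here we bound the observations two at a time, and never center them. As an illustration, take two independent reads with identically distributed scores $Y,Y'\in[-1,1]$, and give them opposite weights. Then

$$
\mathbb E\, e^{h(Y-Y')}=\mathbb E\, e^{hY}\;\mathbb E\, e^{-hY}\le\left(\frac{\mathbb E\, e^{hY}+\mathbb E\, e^{-hY}}{2}\right)^2=\big(\mathbb E\cosh hY\big)^2\le e^{h^2}.
$$

This already has the sharp constant, and the mean of $Y$ has not appeared. The same line compares any two weights $u+h,\,u-h$ with their average $u$. Repeating the comparison, as in Cauchy's proof of the inequality of arithmetic and geometric means (10), handles every contrast.

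Sections 1 and 2 recall the model and the statistic, Section 3 states the results, and Section 4 compares the argument with earlier ones. Complete proofs are in Section 6.

## 1. Problem Formulation

Let $X\in\mathbb N^{I\times J}$ be a table with columns $X^{(1)},\dots,X^{(J)}$, column totals $\boldsymbol n=X^\top\mathbf 1$, and grand total $M=\sum_j n_j$. Empty columns are deleted, so that $n_j\ge1$ for all $j$. We use the null hypothesis of (1).

**Definition 1 (Null Model).** *Given $\boldsymbol n$, the columns of $X$ are independent, and there is a single probability vector $\boldsymbol p$ such that $X^{(j)}\sim\mathrm{multinomial}(n_j,\boldsymbol p)$ for every $j$.*

All probabilities are computed under this model with $\boldsymbol n$ held fixed. Norms are Euclidean, and square roots and reciprocals of vectors are taken entrywise.

## 2. OASIS statistic as a contrast

Fix row scores $\boldsymbol f\in\mathbb R^I$ and a nonzero vector of column scores $\boldsymbol c\in\mathbb R^J$. The statistic of (1) is

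$$
S=\boldsymbol f^\top (X-E)\,\mathrm{diag}(1/\sqrt{\boldsymbol n})\,\boldsymbol c,
\qquad E=\frac1M X\mathbf 1\boldsymbol n^\top. \tag{1}
$$

Its scale is governed by

$$
\gamma=\left\langle\frac{\boldsymbol c}{\|\boldsymbol c\|},\sqrt{\frac{\boldsymbol n}{M}}\right\rangle^2\in[0,1],
\qquad v=\|\boldsymbol c\|^2(1-\gamma). \tag{2}
$$

Subtracting $E$ from the table has the same effect as subtracting from the column weights $c_j/\sqrt{n_j}$ their average over all $M$ counts. The resulting $M$ weights sum to zero, and their squares sum to $v$ (Section 6.A).

## 3. Analysis of the statistic

**A. Finite-sample bound.** The main theorem of (1) is the following.

**Proposition 1** (1, Proposition 1)**.** *Let $\boldsymbol f\in[0,1]^I$, $\|\boldsymbol c\|\le1$ and $\gamma<1$. Under the null model, for every $s>0$,*

$$
\mathbb P(|S|\ge s)\le2\exp\left(-\frac{2s^2}{1-\gamma}\right).
$$

Section 6.B proves this in its general form, Proposition 3, which places no constraint on the size of $\boldsymbol f$ or $\boldsymbol c$.

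**B. Limiting distribution.** Write $\sigma_{\boldsymbol f}^2=\sum_ip_if_i^2-(\sum_ip_if_i)^2$.

**Proposition 2** (1, Proposition 2)**.** *Fix $\boldsymbol f$, $\boldsymbol c$ and $\boldsymbol p$. Let $X_1,X_2,\dots$ be null tables with row distribution $\boldsymbol p$, and let $S_t$ and $\gamma_t$ be computed from $X_t$. If $\gamma_t<1$ for all $t$, and the smallest column total $m_t$ of $X_t$ tends to infinity, then*

$$
\frac{S_t}{\sqrt{1-\gamma_t}}\xrightarrow{D}\mathcal N\big(0,\sigma_{\boldsymbol f}^2\|\boldsymbol c\|^2\big).
$$

The reason is that all counts in a column share one weight. No single count can then carry more than a fraction $1/m_t$ of the variance, however close $\gamma_t$ is to 1. The proof is in Section 6.C.

## 4. Discussion

**A. Comparison with the proof through Hoeffding's inequality.** Both proofs factor a moment generating function and end with Markov's inequality. In between, the earlier route needs centering, range bounds for the summands, and Hoeffding's lemma, with its change of measure or two-point reduction, second-derivative estimate, and Taylor expansion. We replace all of this by the one-line estimate in Eq. (5), applied finitely many times. No derivative is taken and the null mean never appears. The analytic input, $\cosh x\le e^{x^2/2}$, is the one already needed for fair coin flips.

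Hoeffding's lemma is in fact a consequence of the argument. The proof of Lemma 1 below applies unchanged to $\varphi(u)=\mathbb E\,e^{uY}$ for any random variable $Y\in[-1,1]$. Take one weight $\lambda$ and $N$ weights $-\lambda/N$. Since $\varphi(-\lambda/N)^N\ge e^{-\lambda\mathbb EY}$ by Jensen's inequality, we get $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2(1+1/N)/2}$. Letting $N\to\infty$ gives the lemma with its sharp constant.

**B. Comparison with the proof through Lyapunov's theorem.** Eq. (25) of (1) bounds the Lyapunov ratio by $2/(\sigma_{\boldsymbol f}\sqrt{(1-\gamma_t)m_t})$. The hypotheses of Proposition 2 do not force this bound to vanish. For $\boldsymbol c=(1,1)/\sqrt2$ and $\boldsymbol n=(t,t+1)$,

$$
1-\gamma_t=\frac{(\sqrt{t+1}-\sqrt t)^2}{4t+2}\sim\frac1{16t^2},
$$

and the bound diverges. Our estimate, Eq. (7), does not involve $\gamma_t$, and so proves the proposition under exactly its stated hypotheses.

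**C. Sources of the ideas.** The propositions, and the representation of $S$ as a zero-sum contrast, are due to (1). The exponential use of Markov's inequality goes back to Bernstein and Chernoff. Passing from two terms to $2^d$ terms is Cauchy's device (10), which Jensen applied to midpoint convex functions (11). Eq. (5) is a finite-difference counterpart of the bound $(\log\varphi)''\le1$ in (4, 5). Section 6.C is the classical generating function proof of a central limit theorem for uniformly small weights.

Our contribution is to obtain Eq. (5), with the sharp constant, from the inequality of the means, and to combine it with the zero-sum condition in place of Hoeffding's lemma. We know of no earlier source for this argument, though one so elementary may have been noticed before.

## 5. Conclusion

The finite-sample guarantee of OASIS follows from two facts: its weights sum to zero, and averaging two weights cannot decrease its normalized moment generating function. Its Gaussian limit follows because each weight is shared by a whole column. Neither proof requires a concentration inequality or a central limit theorem as input.

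## 6. Proofs

**A. Moment generating function.** Put $w_j=c_j/\sqrt{n_j}$, $\bar w=\boldsymbol n^\top\boldsymbol w/M$, and $a_j=w_j-\bar w$. Since $E\boldsymbol w=\bar wX\mathbf 1$, Eqs. (1) and (2) give

$$
S=\boldsymbol f^\top X\boldsymbol a,\qquad \sum_jn_ja_j=0,\qquad \sum_jn_ja_j^2=\|\boldsymbol c\|^2-M\bar w^2=v. \tag{3}
$$

In particular $\mathbf 1^\top X\boldsymbol a=0$, so adding a constant to every $f_i$ leaves $S$ unchanged. Because the columns are independent multinomials, for every real $\lambda$,

$$
\mathbb E\,e^{\lambda S}=\prod_j\varphi(\lambda a_j)^{n_j},\qquad\text{where }\ \varphi(u)=\sum_ip_ie^{uf_i}. \tag{4}
$$

**B. Proof of the p-value bound.**

**Lemma 1 (Pairwise averaging).** *If $|f_i|\le1$ for all $i$, and the real numbers $u_1,\dots,u_N$ sum to zero, then*

$$
\prod_{k}\varphi(u_k)\le\exp\Big(\frac12\sum_ku_k^2\Big).
$$

*Proof.* We have $\cosh x\le e^{x^2/2}$, by comparing power series and using $(2k)!\ge2^kk!$. Hence, for all real $u,h$,

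$$
\sqrt{\varphi(u+h)\varphi(u-h)}\le\frac{\varphi(u+h)+\varphi(u-h)}2=\sum_ip_ie^{uf_i}\cosh(hf_i)\le e^{h^2/2}\varphi(u). \tag{5}
$$

Let $g(u)=\varphi(u)e^{-u^2/2}>0$. Squaring Eq. (5) and multiplying by $e^{-u^2-h^2}$ gives

$$
g(u+h)\,g(u-h)\le g(u)^2. \tag{6}
$$

We must show that $\prod_kg(u_k)\le1$. Since $g(0)=1$, we may append zeros to the list and assume $N=2^d$. Apply Eq. (6) to consecutive pairs of the $u_k$, then to consecutive pairs of their averages, and so on. After $d$ rounds,

$$
\prod_{k=1}^Ng(u_k)\le\prod_{k=1}^{N/2}g\Big(\frac{u_{2k-1}+u_{2k}}2\Big)^2\le\cdots\le g\Big(\frac{u_1+\dots+u_N}N\Big)^N=g(0)^N=1.\qquad\square
$$

The general bound now follows. It is Proposition 3 of (1) in its tightened form. (The degenerate case is misprinted there as $\gamma=0$.)

**Proposition 3.** *Let $\boldsymbol f\in\mathbb R^I$ and $\boldsymbol c\in\mathbb R^J\setminus\{0\}$ be fixed, and put $r=(\max_if_i-\min_if_i)/2$. If $\gamma=1$ or $r=0$, then $S=0$. Otherwise, under the null model, for every $s>0$,*

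$$
\mathbb P(|S|\ge s)\le2\exp\left(-\frac{s^2}{2r^2\|\boldsymbol c\|^2(1-\gamma)}\right).
$$

*Proof.* Shift $\boldsymbol f$ so that $|f_i|\le r$ for all $i$. If $r=0$ then $\boldsymbol f=0$, and if $\gamma=1$ then $\boldsymbol a=0$ by Eq. (3). In both cases $S=0$.

Otherwise, dividing $\boldsymbol f$ and $s$ by $r$, we may assume $r=1$. Apply Lemma 1 to the list containing $n_j$ copies of $\lambda a_j$ for each $j$. By Eqs. (3) and (4), $\mathbb E\,e^{\lambda S}\le e^{\lambda^2v/2}$ for every real $\lambda$. Markov's inequality with $\lambda=s/v$ gives, for either sign,

$$
\mathbb P(\pm S\ge s)\le e^{-\lambda s+\lambda^2v/2}=e^{-s^2/(2v)}.
$$

Adding the two bounds finishes the proof. $\square$

Proposition 1 follows, since its hypotheses give $r\le\frac12$ and $\|\boldsymbol c\|\le1$.

**C. Proof of asymptotic normality.** We use the continuity theorem for moment generating functions.

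**Theorem 1** (Curtiss (12))**.** *Let $W,W_1,W_2,\dots$ be real random variables whose moment generating functions are finite everywhere. If $\mathbb E\,e^{\lambda W_t}\to\mathbb E\,e^{\lambda W}$ for every real $\lambda$, then $W_t\xrightarrow{D}W$.*

*Proof of Proposition 2.* Shift $\boldsymbol f$ so that $\sum_ip_if_i=0$, which changes neither $S_t$ nor $\sigma_{\boldsymbol f}$. Then $\varphi(u)=1+\sigma_{\boldsymbol f}^2u^2/2+O(|u|^3)$ near zero. Thus there are $C,\delta>0$, depending only on $\boldsymbol f$ and $\boldsymbol p$, such that

$$
\big|\log\varphi(u)-\sigma_{\boldsymbol f}^2u^2/2\big|\le C|u|^3\qquad\text{for }|u|\le\delta.
$$

Fix $\lambda\in\mathbb R$. With $n_j$, $a_j$ and $v_t=\|\boldsymbol c\|^2(1-\gamma_t)>0$ computed from $X_t$, set $u_j=\lambda a_j/\sqrt{v_t}$. Eq. (3) gives $\sum_jn_ju_j^2=\lambda^2$, and therefore $|u_j|\le|\lambda|/\sqrt{m_t}$ for every $j$. This is at most $\delta$ for large $t$, and then Eq. (4) gives

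$$
\left|\log\mathbb E\,e^{\lambda S_t/\sqrt{v_t}}-\frac{\sigma_{\boldsymbol f}^2\lambda^2}2\right|
\le C\sum_jn_j|u_j|^3\le\frac{C|\lambda|^3}{\sqrt{m_t}}\longrightarrow0. \tag{7}
$$

By Theorem 1, $S_t/\sqrt{v_t}\xrightarrow{D}\mathcal N(0,\sigma_{\boldsymbol f}^2)$, where the limit is the point mass at zero if $\sigma_{\boldsymbol f}=0$. Multiplying by $\|\boldsymbol c\|$ gives the claim. $\square$
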